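# Isotonic Sweep: A Directed Log-Sobolev Inequality for Optimal Mixing of Gibbs Sampling under Monotone Censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gibbs sampler is a basic tool of Bayesian inference. On a product distribution with $n$ coordinates it mixes in $O(n\log n)$ steps, but conditioning on evidence can destroy this behavior. Ding and Mossel asked in 2014 whether $O(n\log n)$ steps still suffice when the uniform distribution on $\{0,1\}^n$ is conditioned on a monotone set of constant density. To our knowledge, the best bound valid for all such sets was $O(n^2)$. We answer the question affirmatively. More generally, take a product prior whose marginal probabilities are at least $b$, and a monotone likelihood with values in $[0,1]$ and evidence $Z$. We prove that the Gibbs sampler for the posterior mixes from every initial state in $O\big(nZ^{-1}(1+\log n+\log\log(e/b))\big)$ steps. The main tool is a directed tensorization of entropy with constant one, obtained by applying isotonic regression to one coordinate at a time. It also gives a sharp directed log-Sobolev inequality and subgaussian concentration around the isotonic regression.

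**Keywords:** Gibbs Sampling, Mixing Time, Monotone Censoring, Isotonic Regression, Log-Sobolev Inequality

## 1. Introduction

Inference in probabilistic models requires samples from a prior conditioned on observations. The Gibbs sampler (Geman and Geman, 1984) produces them by repeatedly redrawing one variable given the others. In many models the latent causes are independent a priori, and adding a cause can only make the observations more likely. Positive findings in noisy-OR diagnostic networks (Jaakkola and Jordan, 1999) and positive pools in group testing are examples. It is natural to ask whether this monotonicity protects the sampler from slow convergence.

Mixing bounds for such chains mostly come from four families of methods: coupling, conductance, functional inequalities, and hitting times. Path coupling (Bubley and Dyer, 1997) needs neighboring states to contract, which usually requires weak interactions. Conductance (Jerrum and Sinclair, 1989) and spectral gaps tolerate hard constraints, but converting them to mixing times costs a factor of order $n$ on the cube. Log-Sobolev inequalities (Gross, 1975) and approximate tensorization of entropy (Caputo et al., 2015; Chen et al., 2021) reduce this factor to $\log n$ when they hold. Finally, mixing of reversible chains is governed by the time needed to reach large sets (Oliveira, 2012; Peres and Sousi, 2015; Basu et al., 2017).

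The simplest monotone model is the random walk on $\{0,1\}^n$ that rejects every move leaving a monotone set $A$. For $A$ of constant density, Ding and Mossel (2014) proved a mixing bound of $O(n^3)$ by conductance and asked whether the truth is $O(n\log n)$. Fei and Ferreira Pinto (2025) determined the order of the spectral gap, which gives $O(n^2)$. Their proof uses a directed Poincaré inequality, continuing work on monotonicity testing (Goldreich et al., 2000; Khot et al., 2018; Ferreira Pinto, 2024). Chang et al. (2025) gave another proof of the gap bound, and Oliveira Santos et al. (2026) studied the log-Sobolev inequality for random monotone sets. For arbitrary monotone sets, however, the usual entropy inequality is false, as we recall in Section 2.

We therefore measure the entropy of a function relative to the monotone functions instead of the constants. This quantity tensorizes on every monotone set. It follows that any small region able to trap the sampler nearly avoids some large increasing event, whereas the sampler cannot avoid such an event for long. Our results are:

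- a directed tensorization of entropy, with constant one, on every order-convex subset of a product space;
- a sharp directed log-Sobolev inequality and a directed concentration inequality on the cube;
- a mixing bound for all finite product priors and monotone likelihoods, linear in the inverse evidence;
- a positive answer to the question of Ding and Mossel: every monotone set of constant density has mixing time $\Theta(n\log n)$.

Section 2 describes the model and the standard facts we use. Section 3 defines the isotonic sweep and states the directed inequalities. Section 4 analyzes the sampler, Section 5 gives examples and lower bounds, and Section 6 concludes. Proofs are collected in the Appendix.

**Notation:** Logarithms are natural unless a base is shown, $a_+=\max(a,0)$, and $H_n=\sum_{k\le n}1/k$. "Increasing" and "decreasing" are meant in the weak sense. For a probability measure $\rho$, we write $\rho(f)$ for the mean and $\|f\|_\rho$ for the $L^2$ norm. For positive $F,g$,

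$$\operatorname{Ent}_\rho F=\rho(F\log F)-\rho(F)\log\rho(F),\qquad D_\rho(F\|g)=\rho\Big(F\log\frac Fg-F+g\Big).$$

The integrand of $D_\rho$ is nonnegative.

## 2. Preliminaries

This section defines the sampler, lists the classical tools, and explains why the standard entropy method does not apply.

Let $\Omega=\Omega_1\times\dots\times\Omega_n$ be a product of finite totally ordered sets, with the coordinatewise order. An *up-set* is a set whose indicator is increasing. A set $K$ is *order-convex* if $x\le y\le z$ and $x,z\in K$ imply $y\in K$. Every up-set is order-convex. An *$i$-line* of $K$ is a nonempty subset obtained from $K$ by fixing all coordinates except the $i$th. We make two assumptions.

- *Product prior*: $\mu=\mu_1\otimes\dots\otimes\mu_n$, and each $\mu_i$ gives every point mass at least $b>0$.
- *Monotone likelihood*: $L:\Omega\to[0,1]$ is increasing, and $Z=\mu(L)>0$.

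The posterior is $\pi=L\mu/Z$, with support $S=\{L>0\}$. Let $P_i$ be conditional expectation under $\pi$ given all coordinates except the $i$th. The Gibbs sampler $(X_t)$ has kernel $P=\frac1n\sum_iP_i$. As an average of orthogonal projections, $P$ is reversible with spectrum in $[0,1]$. It is irreducible on $S$, because every state can climb to the largest element of $\Omega$. Its mixing time is

$$t_{\rm mix}(\varepsilon)=\min\Big\{t:\max_{x\in S}\|P^t(x,\cdot)-\pi\|_{\rm TV}\le\varepsilon\Big\}.$$

When $\mu$ is uniform on $\{0,1\}^n$ and $L=\mathbf 1_A$, this chain is the censored walk of Ding and Mossel.

Write $\operatorname{Cov}_i$ and $\operatorname{Ent}_i$ for covariance and entropy under $\pi$ given all coordinates except the $i$th. We use

$$\mathcal E(f,h)=\sum_i\pi(\operatorname{Cov}_i(f,h))=n\,\pi\big(h\,(I-P)f\big),\qquad \mathcal H(F)=\sum_i\pi(\operatorname{Ent}_iF).$$

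If $X\sim\pi$ and $X^i$ is obtained by redrawing its $i$th coordinate, then

$$\mathcal E(f,h)=\tfrac12\sum_i\mathbb E\big[(f(X)-f(X^i))(h(X)-h(X^i))\big].\tag{1}$$

On a finite partially ordered set with positive weights $\rho$, the *isotonic regression* $F^*$ is the $L^2(\rho)$ projection of $F$ onto the cone of increasing functions. We need four standard facts.

- *Block property*: if $B$ is a level set of $F^*$ and $k$ is increasing on $B$, then $\rho\big((F-F^*)k\mathbf 1_B\big)\le0$. Indeed, $F^*+\epsilon k\mathbf 1_B$ is increasing for small $\epsilon>0$. Taking $k=\pm1$ shows that $F^*$ equals the weighted mean of $F$ on $B$.
- *Max-min formula* (Robertson et al., 1988, Chapter 1): on a totally ordered set, $F^*(k)=\max_{a\le k}\min_{c\ge k}\operatorname{Av}_{[a,c]}F$, where $\operatorname{Av}$ is the weighted average.
- *Harris inequality* (Harris, 1960): under a product measure on totally ordered sets, two increasing functions have nonnegative covariance.
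- *Two-point inequality* (Gross, 1975): under the uniform measure on $\{0,1\}$, $\operatorname{Ent}(f^2)\le\frac12(f(0)-f(1))^2$, and the constant is optimal.

The usual route to an $O(n\log n)$ bound is an inequality $\operatorname{Ent}_\pi F\le C\,\mathcal H(F)$ with $C$ independent of $n$. This fails for the censored walk. Take $A=\{x:x_1=1\}\cup\{z\}$ with $z=(0,1,\dots,1)$, so that $z$ has only one neighbor in $A$. For $F=\mathbf 1_z$, with $0\log0=0$, we get $\operatorname{Ent}_\pi F=\pi(z)\log|A|$ and $\mathcal H(F)=\pi(z)\log2$. Hence $C\ge n-1$, although $A$ has density above $1/2$.

This $F$ is decreasing on $A$. The next section shows that monotone functions account for the entire failure.

## 3. Isotonic Sweep

We first construct a monotone approximation to a function and bound its error by one-dimensional errors. We then derive two consequences on the cube. Throughout, $K\subseteq\Omega$ is nonempty and order-convex, and $\rho=\mu(\cdot\mid K)$.

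**Definition 1.** For $F:K\to\mathbb R$, let $R_iF$ be obtained by replacing $F$ on each $i$-line of $K$ by its isotonic regression on that line, with weights $\mu_i$. The *isotonic sweep* of $F$ is $RF=R_n\cdots R_1F$.

**Lemma 2.** *The function $RF$ is increasing on $K$ and satisfies $\rho(RF)=\rho(F)$. If $F>0$, then $RF>0$.*

Repairing monotonicity one coordinate at a time is an established idea. Goldreich et al. (2000) do it by sorting, and Chernozhukov et al. (2009) by rearrangement and isotonization. What we need is the following error bound.

**Theorem 3.** *Let $h_1,\dots,h_n$ be functions on $K$ such that $h_i$ is increasing along every $i$-line. Then*

$$\|F-RF\|_\rho^2\le\sum_i\|F-h_i\|_\rho^2.\tag{2}$$

*If $F$ and all $h_i$ are positive, then*

$$D_\rho(F\|RF)\le\sum_iD_\rho(F\|h_i).\tag{3}$$

On the uniform cube, (2) is the directed Poincaré inequality of Fei and Ferreira Pinto (2025). The proof of (3) adapts the classical telescoping proof of entropy tensorization (Boucheron et al., 2013), with isotonic regression in place of conditional expectation. Reversing all orders preserves order-convexity, so the same statements hold for decreasing approximations.

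For the next two results, $\mu$ is uniform on $\{0,1\}^n$. We write $y\lessdot z$ when $z$ is obtained from $y$ by changing one $0$ to $1$.

**Corollary 4.** *For every positive $f$ on $K$,*

$$D_\rho\big(f^2\,\|\,R(f^2)\big)\le\frac1{|K|}\sum_{\substack{y,z\in K\\ y\lessdot z}}(f(y)-f(z))_+^2.$$

This is a log-Sobolev inequality that charges only the edges violating monotonicity. Its constant is optimal already for $n=1$. By contrast, the natural directed version of the Kahn–Kalai–Linial inequality is false (Dubroff et al., 2022).

**Theorem 5.** *Let $h:\{0,1\}^n\to\mathbb R$ and $\sigma>0$. Suppose that for every $x$, the sum of $(h(y)-h(z))_+^2$ over the edges $y\lessdot z$ containing $x$ is at most $\sigma^2$. Then the isotonic regression $h^*$ of $h$ on the cube satisfies*

$$\mu(|h-h^*|\ge t)\le2e^{-t^2/\sigma^2}\qquad(t>0).$$

Thus a predictor with small local violations of monotonicity has a subgaussian isotonic residual in every dimension. No bound on its increasing steps is required.

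## 4. Theoretical Analysis

We now analyze the Gibbs sampler under the assumptions of Section 2. Two lemmas show that it leaves every set of small posterior mass quickly. A spectral gap bound then turns this into a mixing time.

The first lemma says that a function with little local entropy has little of its high part on a suitable increasing event.

**Lemma 6.** *For every positive $F$ on $S$ there is an increasing $q:\Omega\to[0,1]$ with $\mu(q)\ge Z/2$ and*

$$\pi\Big(q\,F\,\Big(\log\frac F{2\pi(F)}-1\Big)_+\Big)\le\mathcal H(F).$$

The second says that the sampler visits increasing events at least as often as the prior predicts, up to one coupon-collector time.

**Lemma 7.** *For every increasing $q:\Omega\to[0,1]$, every $x\in S$, and every stopping time $\tau$ of finite mean,*

$$\mathbb E_x\sum_{t<\tau}q(X_t)\ge\mu(q)\,\mathbb E_x\tau-nH_n.$$

We combine them through the occupation density $f$ of the sampler before it exits a set. The local entropy of $(f+e)/\log(f+e)$ is controlled by a double logarithm of $f$, which is the source of the factor $\log n$. Put

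$$\Lambda=1+\log n+\log\log(e/b),\qquad\eta=e^{-12}/2,\qquad\tau_W=\min\{t\ge0:X_t\notin W\}.$$

**Theorem 8.** *If $W\subseteq S$ and $\pi(W)\le\eta$, then $\mathbb E_x\tau_W\le14\,n\Lambda/Z$ for every $x\in S$.*

Larger sets are handled by a Poincaré inequality. For the censored walk on the uniform cube it is due to Fei and Ferreira Pinto (2025). We extend it by following their plan, which combines a directed inequality with a correlation inequality.

**Lemma 9.** *Every $f:S\to\mathbb R$ satisfies $\operatorname{Var}_\pi f\le16\,\mathcal E(f,f)/Z$. Hence the spectral gap of $P$ is at least $Z/(16n)$.*

**Theorem 10.** *There is an absolute constant $C$ such that, for every product prior, every monotone likelihood, and every $\varepsilon\in(0,1/2)$,*

$$t_{\rm mix}(\varepsilon)\le C\,\frac nZ\,\big(1+\log n+\log\log(e/b)\big)\,\lceil\log_2(1/\varepsilon)\rceil.$$

The bound depends on the likelihood only through $Z$. Taking $b=1/2$ and $L=\mathbf 1_A$ answers the question of Ding and Mossel.

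**Corollary 11.** *There is an absolute constant $C'$ such that, for $n\ge2$, the censored walk on any nonempty up-set $A\subseteq\{0,1\}^n$ satisfies*

$$t_{\rm mix}(1/4)\le C'\,\frac{n\log n}{\mu(A)}.$$

## 5. Examples

This section applies Theorem 10 to a standard graphical model and examines how far the bound could be improved.

### 5.1 Noisy-OR Networks

Let $x\in\{0,1\}^n$ record independent causes, each with prior probability in $(0,1)$. Given $x$, the findings are independent, and finding $j$ is absent with probability $(1-a_{j0})\prod_i(1-a_{ji})^{x_i}$, where $0\le a_{ji}<1$.

Conditioning on the absent findings leaves a product distribution, which we take as $\mu$. The probability $L(x)$ of the present findings is increasing in $x$. Theorem 10 therefore applies, with $Z$ the probability of the present findings given the absent ones. No condition on the degrees of the network is needed.

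Rejection sampling from $\mu$ uses $n/Z$ coordinate draws on average. So the number of Gibbs updates needed from the worst initial state exceeds that count by at most a factor $O(\Lambda)$. Monotonicity is essential here: conditioning the uniform cube on even parity has $Z=1/2$ and freezes the Gibbs sampler.

### 5.2 Lower Bounds

**Proposition 12.** *Let $n\ge2$.*

1. *For every up-set $A\subseteq\{0,1\}^n$ of density $Z>0$, the censored walk satisfies*
$$t_{\rm mix}(1/4)\ge(n-1)\log\frac{\sqrt n}{2\kappa+2},\qquad\kappa=\sqrt{\tfrac12\log(4/Z)}.$$
2. *For every $Z\in(0,3/4]$ there are a product prior with $b\ge Z/2$ and a monotone likelihood with evidence $Z$ such that $t_{\rm mix}(1/4)\ge n/(4Z)$.*

By the first part, Corollary 11 gives the correct order for every monotone set of constant density. By the second, the power of $1/Z$ in Theorem 10 cannot be lowered.

## 6. Conclusion

Entropy relative to monotone functions tensorizes on every order-convex set, even where ordinary entropy does not. Together with the tendency of the Gibbs sampler to visit increasing events, this gives fast exit from small sets and the optimal order of mixing under dense monotone censoring. The same inequality gives concentration around the isotonic regression.

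Some limitations remain. We have not optimized the absolute constant. When $Z\to0$, our bounds leave open whether $1/Z$ and $\log n$ must multiply or only add. The sweep also relies on a product prior, and extending it to dependent priors such as ferromagnetic Ising models is a natural next problem.

## Appendix A

This appendix proves the results of Sections 3 to 5 in order.

**Proof of Lemma 2.** By the block property, each $R_j$ replaces values by block averages. It therefore preserves means and positivity.

The function $R_jg$ is increasing along $j$-lines. We claim that if $g$ is increasing along $i$-lines for some $i\ne j$, then so is $R_jg$. Write points as $(y,k)$, where $k$ is the $j$th coordinate. Let $(y,k),(y',k)\in K$, where $y\le y'$ differ only in coordinate $i$.

Let $a\le k$ attain the maximum in the max-min formula for $R_jg(y,k)$. Take any $c\ge k$ with $(y',c)\in K$. For each $d\in[a,c]$, both $(y,d)$ and $(y',d)$ lie between $(y,a)$ and $(y',c)$, so both belong to $K$. Hence

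$$R_jg(y,k)\le\operatorname{Av}_{[a,c]}g(y,\cdot)\le\operatorname{Av}_{[a,c]}g(y',\cdot).$$

Minimizing over $c$ and using $(y',a)\in K$ gives $R_jg(y,k)\le R_jg(y',k)$, which proves the claim.

So $RF$ is increasing along all lines. Any $x\le z$ in $K$ are joined inside $K$ by raising one coordinate at a time. Thus $RF$ is increasing on $K$. ∎

**Proof of Theorem 3.** Put $g_0=F$, $g_i=R_ig_{i-1}$, and $r_i=g_{i-1}-g_i$. Apply the block property on each level set of $g_i$ within each $i$-line. On such a block $g_i$ is constant and $h_i$ is increasing, so

$$\rho(r_ig_i)=0,\qquad\rho(r_ih_i)\le0.$$

Consequently,

$$\begin{aligned}\|F-g_i\|_\rho^2-\|F-g_{i-1}\|_\rho^2&=2\rho(r_iF)-\|r_i\|_\rho^2\\&\le2\rho\big(r_i(F-h_i)\big)-\|r_i\|_\rho^2\le\|F-h_i\|_\rho^2.\end{aligned}$$

Summing over $i$ gives (2).

In the positive case, the block property also gives $\rho(r_ih_i/g_i)\le0$. With $w_i=g_{i-1}/g_i$, this says $\rho(w_ih_i)\le\rho(h_i)$. Since $\log u\le u-1$,

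$$\rho(F\log w_i)=\rho\Big(F\log\frac F{h_i}\Big)+\rho\Big(F\log\frac{w_ih_i}F\Big)\le\rho\Big(F\log\frac F{h_i}\Big)+\rho(h_i)-\rho(F).$$

The right side is $D_\rho(F\|h_i)$. Summing over $i$ gives (3), because $\prod_iw_i=F/RF$ and $\rho(RF)=\rho(F)$. ∎

**Proof of Corollary 4.** Apply (3) with $F=f^2$ and $h_i=R_iF$. On an $i$-line, $h_i=F$ unless the line is an edge $y\lessdot z$ with $f(y)>f(z)$. On such an edge $h_i$ is the mean of $F$. The edge has mass $2/|K|$, so by the two-point inequality it contributes at most $(f(y)-f(z))^2/|K|$. ∎

**Proof of Theorem 5.** We run the Herbst argument (Boucheron et al., 2013) on level sets that move with the parameter. For $\lambda>0$, put $F=e^{\lambda h}$ and $u_\lambda=\lambda^{-1}\log F^*$, where $F^*$ is the isotonic regression on the whole cube. The block property gives

$$\mu\big(e^{\lambda(h-u_\lambda)}\big)=1.\tag{4}$$

Let $B$ be a level set of $F^*$. It is order-convex. Let $\rho=\mu(\cdot\mid B)$, and let $R$ be the sweep on $B$. The block property with $k=\log RF$ and Jensen's inequality give

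$$\rho(F\log RF)\le\rho(F)\,\rho(\log RF)\le\rho(F)\log\rho(F).$$

Thus $\operatorname{Ent}_\rho F\le D_\rho(F\|RF)$. By Corollary 4 and $1-e^{-s}\le s$,

$$\operatorname{Ent}_\rho F\le\frac{\lambda^2}{4|B|}\sum_{\substack{y,z\in B\\ y\lessdot z}}e^{\lambda h(y)}(h(y)-h(z))_+^2\le\frac{\lambda^2\sigma^2}4\rho(F).\tag{5}$$

For each nonempty subset $B$ of the cube, define the analytic function $m_B(\lambda)=\lambda^{-1}\log\mu(e^{\lambda h}\mid B)$. Its derivative is $\operatorname{Ent}_\rho F/(\lambda^2\rho(F))$ with $\rho=\mu(\cdot\mid B)$. Fix $x$. At each $\lambda$ we have $u_\lambda(x)=m_B(\lambda)$ for the level set $B$ containing $x$, and (5) gives $m_B'(\lambda)\le\sigma^2/4$.

Projection onto a closed convex cone is continuous, so $u_\lambda(x)$ is continuous in $\lambda$. On a compact subinterval of $(0,\infty)$, any two of the finitely many functions $m_B$ are identical or meet at finitely many points. Between these meeting points, $u_\lambda(x)$ follows a single one of them. Hence its derivative is at most $\sigma^2/4$ outside a finite set.

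Moreover, $(e^{\lambda u_\lambda}-1)/\lambda$ is the isotonic regression of $(e^{\lambda h}-1)/\lambda$, so $u_\lambda\to h^*$ as $\lambda\downarrow0$. Integrating gives $u_\lambda\le h^*+\lambda\sigma^2/4$. By (4),

$$\mu\big(e^{\lambda(h-h^*)}\big)\le e^{\lambda^2\sigma^2/4}.$$

Markov's inequality with $\lambda=2t/\sigma^2$ bounds the upper tail by $e^{-t^2/\sigma^2}$. Applying this to $x\mapsto-h(\mathbf 1-x)$ bounds the lower tail. ∎

**An auxiliary coordinate.** Lemmas 6 and 9 use the device of slice sampling (Neal, 2003) to replace $L$ by a set. Let $0=l_0<l_1<\dots<l_m=1$ list the values of $L$ together with $0$ and $1$. Order $\Omega_0=\{l_1,\dots,l_m\}$ so that smaller numbers are higher, and put $\mu_0(l_k)=l_k-l_{k-1}$. Define

$$\hat\mu=\mu\otimes\mu_0,\qquad\hat A=\{(x,v):v\le L(x)\text{ as real numbers}\},\qquad\hat\pi=\hat\mu(\cdot\mid\hat A).$$

Then $\hat A$ is an up-set whose section at $x$ has $\mu_0$-measure $L(x)$. So $\hat\mu(\hat A)=Z$, and the $x$-marginal of $\hat\pi$ is $\pi$.

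Regard a function $F$ on $S$ as a function on $\hat A$. Take $h_0=F$ and $h_i=P_iF$ for $i\ge1$. Each $h_i$ is constant along $i$-lines, so Lemma 2 and Theorem 3 apply in both orientations. They give an increasing $g^+$ and a decreasing $g^-$ on $\hat A$ with

$$\|F-g^\pm\|_{\hat\pi}^2\le\mathcal E(F,F).\tag{6}$$

If $F>0$, then also

$$g^->0,\qquad\hat\pi(g^-)=\pi(F),\qquad D_{\hat\pi}(F\|g^-)\le\mathcal H(F).\tag{7}$$

**Proof of Lemma 6.** Let $V=\{(x,v)\in\hat A:g^-(x,v)\le2\pi(F)\}$. This is an up-set of $\Omega\times\Omega_0$, since $\hat A$ is an up-set and $g^-$ is decreasing. Markov's inequality gives $\hat\pi(V)\ge1/2$. Hence $q(x)=\mu_0\{v:(x,v)\in V\}$ is increasing and has $\mu(q)=\hat\mu(V)\ge Z/2$.

The integrand of $D_{\hat\pi}(F\|g^-)$ is nonnegative everywhere. On $V$ it is at least $F\big(\log\frac F{2\pi(F)}-1\big)_+$. Since $\hat\pi(V\mid x)=q(x)/L(x)\ge q(x)$ for $x\in S$, the lemma follows from (7). ∎

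**Proof of Lemma 7.** Let $Q_i$ average the $i$th coordinate under $\mu_i$, and let $Q=\frac1n\sum_iQ_i$. These operators preserve increasing functions. Two copies of the $Q$-chain that use the same updates agree from the first time $N$ at which every coordinate has been chosen. Therefore $\max Q^tq-\min Q^tq\le\mathbb P(N>t)$, and $\mathbb EN=nH_n$.

It follows that $w=\sum_{t\ge0}(Q^tq-\mu(q))$ converges, is increasing, and satisfies

$$\max w-\min w\le nH_n,\qquad(I-Q)w=q-\mu(q).$$

The one-dimensional Harris inequality gives $P_iw=Q_i(Lw)/Q_iL\ge Q_iw$ on $S$. So $(I-P)w\le q-\mu(q)$ on $S$. By optional stopping,

$$-nH_n\le w(x)-\mathbb E_xw(X_\tau)=\mathbb E_x\sum_{t<\tau}(I-P)w(X_t)\le\mathbb E_x\sum_{t<\tau}q(X_t)-\mu(q)\,\mathbb E_x\tau.\qquad∎$$

**Proof of Theorem 8.** The chain is finite and irreducible, so all hitting times below have finite mean.

*Step 1: the initial state.* Let $\theta$ be the first time at which $L(X_t)\ge Z/2$. Lemma 7 with $q=L$ gives $\frac Z2\mathbb E_x\theta\ge Z\,\mathbb E_x\theta-nH_n$, so $\mathbb E_x\theta\le2n\Lambda/Z$. By the strong Markov property, it suffices to show that $T:=\mathbb E_x\tau_W\le12n\Lambda/Z$ when $x\in W$ and $L(x)\ge Z/2$. Such an $x$ has $\pi(x)\ge b^n/2$.

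*Step 2: the occupation density.* For a proper subset $U\subset S$, define

$$G_U(y)=\frac1{\pi(y)}\,\mathbb E_x\sum_{t<\tau_U}\mathbf 1\{X_t=y\}.$$

This function vanishes off $U$ and has $\pi(G_U)=\mathbb E_x\tau_U$. By reversibility,

$$(I-P)G_U=\mathbf 1_x/\pi(x)\quad\text{on }U.\tag{8}$$

Put $f=G_W/T$. Then $\pi(f)=1$, and so $f(x)\le1/\pi(x)\le2b^{-n}$. The function $\log\log(f+e)$ vanishes off $W$. Hence (8) gives

$$\mathcal E\big(f,\log\log(f+e)\big)=\frac nT\log\log(f(x)+e)\le\frac{n\Lambda}T,\tag{9}$$

where we used $2b^{-n}+e\le(e/b)^{2n}$.

*Step 3: local entropy.* Let $\psi(u)=u/\log u$, which is increasing for $u\ge e$, and put $F=\psi(f+e)$. For $u\ge v\ge e$,

$$0\le\psi(u)-\psi(v)\le\frac{u-v}{\log u},\qquad0\le\log\psi(u)-\log\psi(v)\le\log u-\log v.$$

Also $(\log u-\log v)/\log u\le\log\log u-\log\log v$. Therefore

$$(\psi(u)-\psi(v))(\log\psi(u)-\log\psi(v))\le(u-v)(\log\log u-\log\log v).$$

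Jensen's inequality gives $\operatorname{Ent}_iF\le\operatorname{Cov}_i(F,\log F)$. Combining these bounds with (1) and (9),

$$\mathcal H(F)\le\mathcal E(F,\log F)\le n\Lambda/T.\tag{10}$$

*Step 4: a rarely visited increasing event.* Let $M=e^{12}$ and $U=\{f>M\}\subseteq W$. We have $\pi(F)\le1+e<4$. For $s\ge12$ we also have $s-\log s-\log8-1\ge s/2$. Taking $s=\log(f+e)$ shows that

$$F\Big(\log\frac F{2\pi(F)}-1\Big)\ge\frac f2\quad\text{on }U.$$

Let $q$ be given by Lemma 6. Then (10) yields $\pi(qf\mathbf 1_U)\le2n\Lambda/T$. Since $G_U\le G_W\mathbf 1_U$,

$$\mathbb E_x\sum_{t<\tau_U}q(X_t)=\pi(qG_U)\le2n\Lambda.\tag{11}$$

*Step 5: comparing exit times.* By (8), $G_W-G_U$ is harmonic on $U$. Off $U$ it equals $G_W\le MT$. The maximum principle gives $G_W-G_U\le MT$ everywhere. This difference vanishes off $W$, so

$$\mathbb E_x\tau_U\ge T-MT\,\pi(W)\ge T/2.$$

Lemma 7 and (11) now give $\frac Z2\cdot\frac T2-nH_n\le2n\Lambda$. As $H_n\le\Lambda$, we obtain $T\le12n\Lambda/Z$. ∎

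**Proof of Lemma 9.** Take $g^\pm$ from (6) with $F=f$, and put $\delta=\mathcal E(f,f)^{1/2}$. For real $s,t$, the subsets $\{g^+>s\}$ and $\{g^-\le t\}$ of $\hat A$ are up-sets of $\Omega\times\Omega_0$. The Harris inequality for $\hat\mu$ gives

$$\hat\pi(g^+>s,\ g^-\le t)\ge Z\,\hat\pi(g^+>s)\,\hat\pi(g^-\le t).$$

Integrate over $t<s$, using $(a-c)_+^2=2\iint_{t<s}\mathbf 1\{a>s,\ c\le t\}\,ds\,dt$. For independent $\xi,\xi'\sim\hat\pi$, we get

$$\|(g^+-g^-)_+\|_{\hat\pi}\ge\sqrt Z\,\big\|(g^+(\xi)-g^-(\xi'))_+\big\|_2.$$

By (6), the left side is at most $2\delta$. Since $u\mapsto u_+$ is 1-Lipschitz, the norm on the right is at least

$$\big\|(f(\xi)-f(\xi'))_+\big\|_2-2\delta=\sqrt{\operatorname{Var}_\pi f}-2\delta.$$

Thus $\sqrt{Z\operatorname{Var}_\pi f}\le2\delta(1+\sqrt Z)\le4\delta$. ∎

**Proof of Theorem 10 and Corollary 11.** We use the good-set argument of Basu et al. (2017), with an elementary maximal inequality. Put $\gamma=Z/(16n)$ and $s=\lceil32/(\eta\gamma)\rceil$. Fix $B\subseteq S$, and let

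$$h=\mathbf 1_B-\pi(B),\qquad\bar h=\sup_{t\ge s}|P^th|.$$

By Lemma 9, the spectrum of $P$ on mean-zero functions lies in $[0,1-\gamma]$. In particular $P^kh\to0$, so pointwise

$$\bar h^2\le\sum_{k\ge s}\big|(P^kh)^2-(P^{k+1}h)^2\big|.$$

We have $\|h\|_\pi^2\le1/4$, and $\lambda^k(1-\lambda)\le1/(k+1)$ for $\lambda\in[0,1]$. By Cauchy–Schwarz,

$$\pi(\bar h^2)\le\sum_{k\ge s}\|P^k(I-P)h\|_\pi\,\|P^k(I+P)h\|_\pi\le\sum_{k\ge s}\frac{(1-\gamma)^k}{2(k+1)}\le\frac1{2s\gamma}\le\frac\eta{64}.$$

Hence $W=\{\bar h>1/8\}$ has $\pi(W)\le\eta$. Let $r=\lceil112\,n\Lambda/Z\rceil$. Theorem 8 and Markov's inequality give $\mathbb P_x(\tau_W>r)\le1/8$ for every $x$. By the strong Markov property,

$$|P^{r+s}(x,B)-\pi(B)|\le\mathbb P_x(\tau_W>r)+\mathbb E_x\big[\mathbf 1\{\tau_W\le r\}\,\bar h(X_{\tau_W})\big]\le\frac14.$$

As $x$ and $B$ are arbitrary, $t_{\rm mix}(1/4)\le r+s\le Cn\Lambda/Z$. The standard bound $t_{\rm mix}(\varepsilon)\le\lceil\log_2(1/\varepsilon)\rceil\,t_{\rm mix}(1/4)$ (Levin and Peres, 2017, Section 4.5) proves the theorem. For the corollary, $b=1/2$ gives $\Lambda\le2+\log n$. ∎

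**Proof of Proposition 12.** For part 1, we use the Hamming weight $|x|$, as in the usual lower bound for the cube (Levin and Peres, 2017). Start the censored walk $X_t$ and the uncensored walk $Y_t$ at $\mathbf 1$, with the same coordinates and proposed bits. Only downward moves are rejected, so $X_t\ge Y_t$.

The mean of $|Y_t|$ is $\frac n2+\frac n2(1-1/n)^t$. Two distinct coordinates have covariance $\frac14[(1-2/n)^t-(1-1/n)^{2t}]\le0$, so $\operatorname{Var}|Y_t|\le n/4$.

Suppose that $0\le t\le(n-1)\log\frac{\sqrt n}{2\kappa+2}$. Since $1-1/n\ge e^{-1/(n-1)}$, the mean is at least $n/2+(\kappa+1)\sqrt n$. Chebyshev's inequality gives $\mathbb P(|X_t|\ge n/2+\kappa\sqrt n)\ge3/4$. By Hoeffding's inequality, the same event has $\pi$-probability at most $e^{-2\kappa^2}/Z=1/4$. So the chain has not mixed at time $t$.

For part 2, choose $p\le1/2$ with $p(2-p)=Z$, so that $Z/2\le p\le Z$. Let the first two coordinates be Bernoulli$(p)$, let the others be fair bits, and put $L(x)=\max(x_1,x_2)$. Start with $x_1=1$ and $x_2=0$. While $x_2=0$, each step changes it to $1$ with probability $p/n$. So for $t\le n/(4p)$, the second coordinate equals $1$ with probability at most $1/4$. Its stationary probability is $1/(2-p)>1/2$. Hence $t_{\rm mix}(1/4)\ge n/(4p)\ge n/(4Z)$. ∎
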